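\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{CMA-ES and the Cross-Entropy Method on Convex Functions:\\ Polynomial Time via Preconditioning and Batching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Cross-Entropy Method (CEM) and the Covariance Matrix Adaptation Evolution Strategy (CMA-ES) minimize a black-box function by repeatedly refitting a Gaussian to its best-ranked samples. Adapting the covariance is meant to make them insensitive to conditioning. It also lets the Gaussian collapse away from the solution, and to our knowledge no running time polynomial in the dimension and in the logarithm of the condition number has been proved for either method, even on quadratics. We prove such bounds, without smoothness or strong convexity, when the step size of the covariance is about $d$ times smaller than that of the mean. First, CEM reaches an $\varepsilon$-minimizer of a Lipschitz quasi-convex function without plateaus in $\widetilde O(d^2\log^2(1/\varepsilon))$ iterations and $\widetilde O(d^3\log^3(1/\varepsilon))$ evaluations. With growing batches it needs no target accuracy. Second, the rank-$\mu$ CMA-ES, with its usual positive weights and any population size $N\ge2$, minimizes convex functions satisfying a two-sided growth condition in $d^2(d+N)$ evaluations, up to polylogarithmic factors. The proofs rest on an inequality for the first two Gaussian moments of a convex set, which shows that both algorithms behave as stochastic ellipsoid methods.
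\end{abstract}

\section{Introduction}

Rank-based Gaussian search is a standard way to minimize a function $f:\R^d\to\R$ whose derivatives are unavailable. One draws a batch from a search distribution $\mathcal N(m,\Sigma)$, sorts it according to $f$, and moves $(m,\Sigma)$ toward the empirical moments of the best points. The two best known instances are the Cross-Entropy Method (CEM) \cite{rubinstein,kroese} and CMA-ES \cite{hansen01,hansen03}. Both are invariant under affine changes of variables and increasing transformations of $f$. The ellipsoid method has the same invariances, and it minimizes convex functions in time polynomial in $d$ and $\log(1/\varepsilon)$ \cite{ny}. This leads to the question studied here:
\begin{center}
\emph{Do CEM and CMA-ES minimize convex functions in polynomial time?}
\end{center}

The available theory does not answer it. Explicit running times are known for strategies whose covariance is isotropic or has a bounded condition number, and they deteriorate at least polynomially with the conditioning of $f$ \cite{jager,aagm,morinaga}. With a freely adapted covariance, convergence has been proved on transformed convex quadratics, for an infinite-population model \cite{akimoto12} and, asymptotically, for CMA-ES \cite{gissler}. Results for CEM on continuous domains are also asymptotic \cite{hu}. The main obstacle is \emph{premature convergence}: selection shrinks $\Sigma$, the steps of the mean shrink with it, and the method can freeze even on a linear function \cite{grahl,hansen06}.

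Our starting point comes from Black-Box Variational Inference (BBVI), where one also optimizes the location and scale of a search distribution. There the gradient noise satisfies the Blum--Gladyshev condition \cite{blum,gladyshev,domke}, so its variance grows as the squared distance to the solution. Labarri\`ere, Molinari, Villa and Rosasco \cite{source} control this noise with a block preconditioner, which gives the scale a step about $d$ times smaller than the location, together with fixed or growing batches. Rank-based search has a similar structure once distances are measured in the metric of the current Gaussian. If $a$ is a good point and $u=\Sigma^{-1/2}(a-m)$, the random direction $Y$ of the covariance update satisfies a bound of the form
\begin{equation}\label{eq:bg}\tag{BG}
\E\|Yu\|^2\le \mathrm{const}\cdot(1+d/N)\,\|u\|^2 ,
\end{equation}
where $N$ is the batch size. There are two further difficulties. The update is not the gradient of a fixed convex objective, and the metric itself contracts, which pushes $a$ away even without noise. We show that the convexity of the sublevel sets and the separation of the two step sizes overcome both. We obtain the following results.
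\begin{itemize}[leftmargin=*]
\item We prove that the contraction of a Gaussian toward a convex set, in the direction of any point of that set, is controlled by the motion of the mean toward that point and by the loss of volume.
\item We prove that CEM with a slowly updated covariance minimizes quasi-convex functions in polynomial time. We treat fixed and dynamic batches, and we show that a slow covariance update is necessary.
\item We prove a polynomial bound for the rank-$\mu$ CMA-ES on nonsmooth convex functions, for every population size $N\ge2$. For $N\le d$ the covariance step that we require is $N/d^2$ up to logarithms, which is the order used in practice \cite{tutorial}.
\end{itemize}
Appendix~\ref{sec:related} compares these results with earlier work and gives the origin of the tools we use.

Section~\ref{sec:background} defines the algorithms and states the geometric inequalities (Theorem~\ref{thm:anchor} and Proposition~\ref{prop:deficit}). Section~\ref{sec:guarantees} contains the guarantees for CEM (Theorems~\ref{thm:cem} and~\ref{thm:cemdyn}) and for CMA-ES (Theorem~\ref{thm:cma}). They follow from two general results on random ellipsoids, given in Section~\ref{sec:general}. Limitations are discussed in Section~\ref{sec:conclusion}.

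\paragraph{Notation} We assume $d\ge2$, except in Section~\ref{sec:moments}, where $d=1$ is allowed. The Euclidean norm is $\|\cdot\|$ and $B(x,r)$ is the closed ball. We write $\gamma$ for the standard Gaussian measure on $\R^d$, and $\varphi,\Phi$ for the one-dimensional Gaussian density and distribution function. We set $x_\pm=\max(\pm x,0)$. A function is quasi-convex if its sublevel sets are convex. The letter $C$ denotes a constant that may change from line to line. It is universal, except that it may depend on the elite fraction $q$ in statements about CEM. The notation $\widetilde O(x)$ hides powers of $\log x$.

\section{Background on Rank-Based Gaussian Search}\label{sec:background}

\subsection{The two algorithms}

Fix weights $w_1\ge\dots\ge w_N\ge0$ with sum $1$ and step sizes $\alpha\in(0,1]$, $\beta\in(0,1)$. At iteration $k\ge0$, draw independent $z_1,\dots,z_N\sim\gamma$ and set $x_i=m_k+\Sigma_k^{1/2}z_i$. Sort the points so that $f(x_{(1)})\le\dots\le f(x_{(N)})$, breaking ties uniformly at random. With $\bar x=\sum_iw_ix_{(i)}$, the update is
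\begin{equation}\label{eq:update}
m_{k+1}=(1-\alpha)m_k+\alpha\bar x,\qquad
\Sigma_{k+1}=(1-\beta)\Sigma_k+\beta\sum_{i=1}^Nw_i\,(x_{(i)}-\xi)(x_{(i)}-\xi)^T .
\end{equation}
\begin{itemize}[leftmargin=*]
\item \textbf{CEM} with elite fraction $q\in(0,1)$ takes $\xi=\bar x$, $\alpha=1$, and $w_i=1/\mu$ for $i\le\mu:=\lfloor qN\rfloor$. The number $\beta$ is the smoothing parameter of the covariance \cite{kroese}.
\item \textbf{Rank-$\mu$ CMA-ES} takes $\xi=m_k$. This is CMA-ES without evolution paths or separate step-size control. It is the form that coincides with a natural gradient method \cite{akimoto10,igo}.
\end{itemize}
The ratio $\beta/\alpha$ plays the role of the block preconditioner of \cite{source}. By affine invariance, we always choose coordinates in which $m_0=0$ and $\Sigma_0=I$. We measure the difficulty of a problem by the position and volume of a set of good points.

\begin{definition}
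Let $D>0$ and $\Lambda\ge1$. A \textbf{$(D,\Lambda)$-target} is a measurable set $S\subset B(0,D)$ with $\vol(S)\ge e^{-d\Lambda}\vol(B(0,1))$. It has \textbf{level $t$} if $f\le t$ on $S$.
\end{definition}

For example, let $f$ be $L$-Lipschitz with a minimizer $x^*\in B(0,1)$, and let $\varepsilon\le L/3$. Then $B(x^*,\varepsilon/L)$ is a $(2,\log(L/\varepsilon))$-target of level $\min f+\varepsilon$.

For CMA-ES we also need to quantify the strength of selection.

\begin{definition}
Let $\omega(s)=N\,\E[w_{1+\mathrm{Bin}(N-1,s)}]$, a nonincreasing polynomial on $[0,1]$. The weights are \textbf{$W$-regular} if $Nw_1\le W$ and $-\omega'\ge1/W$ on $[1/8,1/4]$.
\end{definition}

The usual positive weights \cite{tutorial} satisfy this condition, as shown in Appendix~\ref{app:aux}.

\begin{proposition}\label{prop:weights}
For every $N\ge2$, the weights $w_i\propto\big(\log\frac{N+1}{2i}\big)_+$ are $(10\log N)$-regular.
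\end{proposition}

\subsection{Gaussian moments of convex sets}\label{sec:moments}

The expected update is determined by Gaussian moments of sublevel sets. For a convex set $\Omega\subset\R^d$ with nonempty interior and a point $u$, let
\[
b=\int_\Omega z\,d\gamma,\qquad G=\int_\Omega(I-zz^T)\,d\gamma,\qquad T=\tr G,\qquad J=T+\ip ub .
\]
The vector $b$ drives the mean, $G$ drives the contraction of the covariance, and $T$ drives the loss of volume. A change of variables shows that $J$ is the derivative of the Gaussian measure under dilation about $u$:
\begin{equation}\label{eq:dilation}
\frac{d}{d\lambda}\Big|_{\lambda=1}\gamma\big(u+\lambda(\Omega-u)\big)=\int_\Omega\big(d-\ip z{z-u}\big)\,d\gamma=J .
\end{equation}

\begin{theorem}\label{thm:anchor}
Let $u\in\Omega$ and $R\ge\max(3,\|u\|)$. Then
\[
J\ge0,\qquad |\ip ub|\le J+T+1,\qquad u^TGu\le2R\sqrt{\log R}\;(J+T+1).
\]
\end{theorem}

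The last bound has a prefactor of order $R$, up to a logarithm, although its left side is quadratic in $u$. This is why a ratio $\beta/\alpha$ of about $1/R$ suffices to keep a good point within distance $R$.

For CEM we also use that conditioning on a convex set always removes some variance.

\begin{proposition}\label{prop:deficit}
Let $q_0\in(0,1/2)$ and $\gamma(\Omega)\in[q_0,1-q_0]$. Let $\Gamma$ be the covariance of $\gamma$ conditioned on $\Omega$. Then $0\preceq\Gamma\preceq I$, and
\[
h_0\le\tr(I-\Gamma)\le3\sqrt d/q_0,
\]
where $h_0>0$ depends only on $q_0$.
\end{proposition}

Both statements are proved in Appendix~\ref{app:geometry}.

\subsection{One step in the moving metric}

For a point $a\in\R^d$, let $u=\Sigma_k^{-1/2}(a-m_k)$ and $\rho_k=\rho_k(a)=\|u\|$. Set
\[
y=\sum_iw_iz_{(i)},\qquad Y=\sum_iw_iz_{(i)}z_{(i)}^T-\chi\,yy^T-I,
\]
with $\chi=1$ for CEM and $\chi=0$ for CMA-ES. Then $Y\succeq-I$, and \eqref{eq:update} becomes
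\[
m_{k+1}=m_k+\alpha\Sigma_k^{1/2}y,\qquad \Sigma_{k+1}=\Sigma_k^{1/2}(I+\beta Y)\Sigma_k^{1/2}.
\]
The following deterministic bounds are checked in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:step}
If $\beta d\le1/2$, then
\begin{gather}
\rho_{k+1}^2\le\rho_k^2-2\alpha\ip uy-\beta\,u^TYu+4\alpha^2\|y\|^2+4\beta^2\|Yu\|^2,\label{eq:rho}\\
-1\le\log\det\Sigma_{k+1}-\log\det\Sigma_k\le\beta\tr Y.\label{eq:det}
\end{gather}
\end{lemma}

The two linear terms of \eqref{eq:rho} will be handled by Theorem~\ref{thm:anchor}. The last term is the one described by \eqref{eq:bg}.

\section{Guarantees for CEM and CMA-ES}\label{sec:guarantees}

We begin with CEM and constant parameters. We say that $f$ has \emph{no plateau} if every level set $\{f=v\}$ has Lebesgue measure zero. A convex function has no plateau unless its set of minimizers has an interior point.

\begin{theorem}\label{thm:cem}
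For every $q\in(0,1)$ there is $c>0$ with the following property. Let $f$ be quasi-convex with no plateau, and suppose that it has a $(D,\Lambda)$-target of level $t$. Let $\delta\in(0,1/2]$ and $n=(D+d\Lambda)/\delta$. Run CEM with
\[
\beta\le\frac{c}{n\log^2n},\qquad N\ge\frac1\beta .
\]
Then, with probability at least $1-\delta$, we have $f(m_k)\le t$ for some $k\le\lceil\beta^{-2}\rceil$.
\end{theorem}

Take $\delta$ constant, the largest allowed $\beta$, and $N=\lceil1/\beta\rceil$. For an $L$-Lipschitz function with a minimizer in the unit ball, CEM then finds an $\varepsilon$-minimizer in
\[
\widetilde O\big(d^2\log^2(L/\varepsilon)\big)\ \text{iterations and}\ \ \widetilde O\big(d^3\log^3(L/\varepsilon)\big)\ \text{evaluations.}
\]
Each iteration uses polynomially many arithmetic operations.

With dynamic batching, the parameters no longer depend on the accuracy.

\begin{theorem}\label{thm:cemdyn}
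For every $q\in(0,1)$ there is $c>0$ with the following property. Let $f$ be quasi-convex with no plateau, $D>0$ and $\delta\in(0,1/2]$. Run CEM with nonincreasing steps $\beta_k\le1/3$ and batch sizes $N_k\ge1/\beta_k$ such that
\[
(D+d)^2\sum_{k\ge0}\beta_k^2\log(1/\beta_k)\le c\,\delta .
\]
Then for every $(D,\Lambda)$-target of level $t$ and every $K\ge1$,
\[
\Prob\Big(\min_{k\le K}f(m_k)>t\Big)\le\delta+\beta_K^{-2}\exp\Big(2\Lambda-\frac cd\sum_{k<K}\beta_k\Big).
\]
\end{theorem}

One may take $\beta_k=\beta_0(k+1)^{-1/2-\nu}$ with $\nu\in(0,1/2)$ and $\beta_0$ small enough. If $f$ is Lipschitz and has a minimizer of norm less than $D$, the best error after $K$ iterations is then $\exp(-\Omega(K^{1/2-\nu}))$ with probability at least $1-\delta-o(1)$, for fixed $d$ and $\beta_0$.

A slow covariance update cannot be avoided. The next statement is a finite-sample form of the stalling described in \cite{grahl,hansen06}.

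\begin{proposition}\label{prop:necessary}
Let $f(x)=|x_1-D|$. For every $\beta\in(0,1)$ and every $N\ge C$, CEM satisfies $\E\sup_k|(m_k)_1|\le C/\beta$.
\end{proposition}

Thus $\beta=O(1/D)$ is needed to reach a target at distance $D$ with constant probability. When $D\ge d\Lambda$, the condition on $\beta$ in Theorem~\ref{thm:cem} is therefore sharp up to the factor $\log^2n$. The three results on CEM are proved in Appendix~\ref{app:cem}.

For CMA-ES the determinant can increase, so Proposition~\ref{prop:deficit} no longer guarantees progress. We use the convexity of $f$ itself instead, together with the growth condition
\begin{equation}\label{eq:growth}
\frac1M\|x-x^*\|^r-M\le f(x)-f(x^*)\le M\big(1+\|x-x^*\|^r\big)\qquad\text{for all }x\in\R^d,
\end{equation}
where $x^*$ is a minimizer and $r,M\ge1$. This holds with $r=1$ for every coercive Lipschitz convex function. It holds with $r=2$ for every strongly convex function of at most quadratic growth. The constant $M$ enters the result only through its logarithm.

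\begin{theorem}\label{thm:cma}
There is a universal $c>0$ with the following property. Let $f$ be convex and satisfy \eqref{eq:growth} with $\|x^*\|\le d$. Let $N\ge2$, let the weights be $W$-regular, and let $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$. Set
\[
\Lambda=r+\log(4M/\varepsilon),\qquad n=W^4\Lambda^3d/\delta .
\]
Run the rank-$\mu$ CMA-ES with
\[
\alpha\le\frac{c}{W^3\Lambda\,(1+d/N)},\qquad \frac\beta\alpha\le\frac{c}{n\log^2n}.
\]
Then, with probability at least $1-\delta$, some point $x$ sampled in the first $\lceil\alpha/\beta^2\rceil$ iterations satisfies $f(x)\le f(x^*)+\varepsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:cma}. With the weights of Proposition~\ref{prop:weights}, constant $r$ and $\delta$, and the largest allowed steps, the number of evaluations is
\[
d^2(d+N)\cdot\operatorname{polylog}(dNM/\varepsilon).
\]
On a convex quadratic whose Hessian has spectrum in $[1/\kappa,1]$, one can take $M=2\kappa$. The cost is then polylogarithmic in the condition number. For $N\le d$ the steps are $\alpha\approx N/d$ and $\beta\approx N/d^2$, up to logarithms.

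\begin{remark}
Both algorithms use only ranks. The theorems therefore remain valid when the black box returns $g\circ f$ for an unknown strictly increasing $g$. The polynomial dependence on $1/\delta$ can be replaced by a factor $O(\log(1/\delta))$, by keeping the best point of independent runs.
\end{remark}

\section{Convergence of Random Ellipsoids under Drift Conditions}\label{sec:general}

We now isolate the probabilistic part of the argument. Let $(m_k,\Sigma_k)$ be any process adapted to a filtration $(\F_k)$, with $m_0=0$, $\Sigma_0=I$ and $\Sigma_k\succ0$. Let $\tau$ be a stopping time, to be thought of as the time of success, and let $S$ be a $(D,\Lambda)$-target. As in the ellipsoid method, an ellipsoid of small volume cannot contain much of $S$. We apply this observation to a single point drawn uniformly from $S$, which avoids a union bound. The proofs are in Appendix~\ref{app:general}.

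\subsection{Fixed parameters}

\begin{theorem}\label{thm:finite}
Let $R\ge1$ and $\vartheta,g>0$. Let $e_k\ge0$ be adapted, with $\E\sum_{k<\tau}e_k\le\bar e$. Suppose that $\log\det\Sigma_k$ decreases by at most $1$ per step. Suppose also that for every $a\in S$, on the event $\{k<\tau,\ \rho_k\le R\}$,
\[
\E\big[\rho_{k+1}^2+\vartheta\log\det\Sigma_{k+1}\mid\F_k\big]\le\rho_k^2+\vartheta\log\det\Sigma_k-g+e_k .
\]
For $\delta'\in(0,1)$, set $A=2d(\Lambda+\log R)+2\log(1/\delta')$ and $\bar X=D^2+\bar e+\vartheta(A+1)$. Then, for every $K\ge1$,
\[
\Prob(\tau\ge K)\le\delta'+\frac{\bar X}{R^2}+\frac{\bar X}{gK}.
\]
\end{theorem}

In our applications $\vartheta$ is of order $\alpha/\beta$. Up to logarithms, Theorem~\ref{thm:anchor} requires $\vartheta\gtrsim R$, while Theorem~\ref{thm:finite} is informative when $R^2\gtrsim\vartheta d$. Together these give $R\approx\vartheta\approx d$, which explains the ratio of the two step sizes.

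\subsection{Varying parameters and dynamic batching}

The second result allows a multiplicative growth of the distance, as produced by \eqref{eq:bg}. Its proof uses the discounting weights of \cite{domke,source}.

\begin{theorem}\label{thm:dynamic}
Let $(R_k)$ be positive and nondecreasing, and let $s_k,\eta_k,\bar b\ge0$ be deterministic. Suppose that, for every $a\in S$,
\begin{align*}
\E[\rho_{k+1}^2\mid\F_k]&\le(1+s_k)\rho_k^2+\bar b&&\text{on }\{k<\tau,\ \rho_k\le R_k\},\\
\E[(\det\Sigma_{k+1})^{1/d}\mid\F_k]&\le e^{-\eta_k}(\det\Sigma_k)^{1/d}&&\text{on }\{k<\tau\}.
\end{align*}
Then, for every $K\ge1$,
\[
\Prob(\tau\ge K)\le\exp\Big(\sum_{k<K}s_k\Big)\Big(\frac{D^2}{R_0^2}+\sum_{k<K}\frac{\bar b}{R_k^2}\Big)+R_K^2\exp\Big(2\Lambda-\sum_{k<K}\eta_k\Big).
\]
\end{theorem}

\section{Conclusion and Perspectives}\label{sec:conclusion}

We have shown that CEM and the rank-$\mu$ CMA-ES are polynomial-time methods for broad classes of convex problems, with their update rules unchanged. The covariance must move about $d$ times more slowly than the mean, and the batch size must be matched to the steps.

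Several points remain open. Our result for CMA-ES does not cover evolution paths, cumulative step-size adaptation, negative weights or the common choice $\alpha=1$, and it uses the growth condition \eqref{eq:growth}. All our guarantees concern the best point found rather than the last iterate. The constant step sizes depend logarithmically on the accuracy, and we do not prove linear convergence with step sizes fixed once and for all. Finally, we do not claim that the exponent $3$ of the dimension is sharp for these algorithms.

\appendix

\section{Related works}\label{sec:related}

\paragraph{Evolution strategies.}
Running times of the $(1+1)$ evolution strategy are known on quadratics \cite{jager} and on smooth strongly convex functions \cite{morinaga}. The analysis of \cite{aagm} covers further functions and allows an adaptive covariance whose condition number is kept bounded. Akimoto \cite{akimoto12} shows that an infinite-population natural gradient method learns the inverse Hessian of a quadratic. Glasmachers and Krause \cite{gk} prove a similar property for a strategy that estimates curvature from function values. The closest result to Theorem~\ref{thm:cma} is Gissler's proof that CMA-ES converges linearly on ellipsoidal functions \cite{gissler}. It includes step-size adaptation, which we omit, and it is an asymptotic statement obtained from the stability of a Markov chain. Our bound is finite-time, is explicit in the dimension and the conditioning, and allows nonsmooth convex functions. Monotone improvement of a quantile is known for infinite populations \cite{igo,ao}, but it does not exclude premature convergence.

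\paragraph{The cross-entropy method.}
Asymptotic convergence is studied in \cite{costa} on discrete domains, and in \cite{hu} by stochastic approximation. Smoothing the variance more heavily than the mean was proposed in \cite{kroese} as a practical remedy for premature convergence. Theorem~\ref{thm:cem} quantifies how much smoothing suffices on quasi-convex functions.

\paragraph{Zeroth-order convex optimization.}
Our bounds concern two specific algorithms and do not improve the oracle complexity of convex minimization. Dedicated methods use a nearly quadratic number of function values \cite{lsv}, and nearly quadratic lower bounds are known in related models \cite{kerger,vempala}. Gaussian smoothing is combined with the ellipsoid method in \cite{lv}. Following the Mahalanobis distance to the optimum together with a log-determinant is the approach of Lattimore and Gy\"orgy \cite{lg} to bandit optimization. Both works use function values, whereas the algorithms considered here see only ranks.

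\paragraph{Gaussian geometry of convex sets.}
For symmetric sets, $T$ is, up to normalization, the total convex influence of De, Nadimpalli and Servedio \cite{dns}, who relate it to dilations and prove dimension-free lower bounds. Proposition~\ref{prop:deficit} is a nonsymmetric statement of the same kind. Its proof separates sets that contain a ball from sets contained in a nearby half-space, a dichotomy also used in \cite{ds}.

\section{Technical proofs}

\subsection{Proofs of Theorem \ref{thm:anchor} and Proposition \ref{prop:deficit}}\label{app:geometry}

We may assume that $\Omega$ is closed and different from $\R^d$. Let $\mathbf n$ be the outer unit normal, and let $\sigma$ be the surface measure on $\partial\Omega$ multiplied by the Gaussian density. The divergence theorem gives
\begin{equation}\label{eq:boundary}
b=-\int\mathbf n\,d\sigma,\qquad G=\int\mathbf n\,z^Td\sigma,\qquad T=\int\ip z{\mathbf n}\,d\sigma,\qquad J=\int\ip{z-u}{\mathbf n}\,d\sigma .
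\end{equation}
These integrals converge because the area of $\partial\Omega\cap B(0,s)$ grows polynomially in $s$.

We also use a projection formula. Let $e$ be a unit vector. A line $x+\R e$ with $x\in e^\perp$ that meets $\Omega$ does so in an interval, with endpoints $x+t_-(x)e$ and $x+t_+(x)e$, possibly infinite. For measurable $\psi\ge0$, the area formula gives
\begin{equation}\label{eq:projection}
\int\psi(\ip ez)\,\ip e{\mathbf n}_\pm\,d\sigma=\int\psi(t_\pm(x))\,\varphi(t_\pm(x))\,d\gamma_{e^\perp}(x).
\end{equation}
Here $\gamma_{e^\perp}$ is the standard Gaussian measure on $e^\perp$, and the right side is taken over the $x$ for which the endpoint exists and is finite.

\begin{proof}[Proof of Theorem \ref{thm:anchor}]
Since $u\in\Omega$, we have $\ip u{\mathbf n}\le\ip z{\mathbf n}$ on $\partial\Omega$. Hence $J\ge0$.

We next show that
\begin{equation}\label{eq:negative}
\int\ip z{\mathbf n}_-\,d\sigma\le\tfrac14 .
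\end{equation}
If $0\in\Omega$, the integrand vanishes. Otherwise, write the point of $\Omega$ closest to the origin as $se$, with $s>0$ and $\|e\|=1$. Then $\ip z{\mathbf n}\ge s\ip e{\mathbf n}$ on $\partial\Omega$, and $\ip ez\ge s$ on $\Omega$. By \eqref{eq:projection}, the left side of \eqref{eq:negative} is at most $s\varphi(s)\le\varphi(1)<1/4$.

Let $V=\int|\ip u{\mathbf n}|\,d\sigma$. By \eqref{eq:boundary} and \eqref{eq:negative},
\[
V=2\int\ip u{\mathbf n}_+\,d\sigma+\ip ub\le2\int\ip z{\mathbf n}_+\,d\sigma+\ip ub\le2T+\tfrac12+\ip ub=J+T+\tfrac12 .
\]
As $|\ip ub|\le V$, the second claim follows. In particular $J+T+1\ge0$, so the third claim holds when $u=0$.

Otherwise, let $e=u/\|u\|$ and $\ell=2\sqrt{\log R}\ge2$. Split the integral $u^TGu=\|u\|\int\ip u{\mathbf n}\ip ez\,d\sigma$ according to whether $|\ip ez|\le\ell$. Applying \eqref{eq:projection} to the part where $|\ip ez|>\ell$ gives
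\[
u^TGu\le\ell\|u\|V+2\|u\|^2\sup_{s\ge\ell}s\varphi(s)=\ell\|u\|V+2\|u\|^2\ell\varphi(\ell).
\]
Since $2\ell\varphi(\ell)\le e^{-\ell^2/4}=1/R$, the right side is at most $\ell RV+R\le\ell R(V+\frac12)\le\ell R(J+T+1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:deficit}]
Let $Q=\gamma(\Omega)$ and $h=\tr(I-\Gamma)$. By definition,
\begin{equation}\label{eq:H}
I-\Gamma=\frac GQ+\frac{bb^T}{Q^2},\qquad h=\frac TQ+\frac{\|b\|^2}{Q^2}.
\end{equation}
The Cauchy--Schwarz inequality gives $\|b\|^2\le Q$ and $|T|\le\sqrt{2d}$. This proves the upper bound on $h$.

By Caffarelli's contraction theorem \cite{caffarelli}, a probability measure with a log-concave density with respect to $\gamma$ is the image of $\gamma$ under a $1$-Lipschitz gradient of a convex function. Let $\Psi$ be this map for $\gamma$ conditioned on $\Omega$. Its Jacobian $P$ is symmetric with $0\preceq P\preceq I$ almost everywhere, so $P^2+(I-P)^2\preceq I$. For a unit vector $e$ and $z\sim\gamma$, put $X=\ip e{\Psi(z)}$. The Gaussian Poincar\'e inequality gives
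\[
\Var X+\Var\big(X-\ip ez\big)\le\E\|Pe\|^2+\E\|(I-P)e\|^2\le1 .
\]
Therefore $e^T(I-\Gamma)e\ge\Var(X-\ip ez)\ge0$, and in particular $\Gamma\preceq I$.

Suppose first that $\Omega\supset B(0,1)$. Then $\ip z{\mathbf n}\ge1$ on $\partial\Omega$. By \eqref{eq:H} and the Gaussian isoperimetric inequality,
\[
h\ge T\ge\sigma(\partial\Omega)\ge\varphi(\Phi^{-1}(q_0)).
\]
Otherwise, separation gives a unit vector $e$ with $\ip ez\ge-1$ on $\Omega$. For this $e$ we have $X\ge-1$ and $\E X\le q_0^{-1/2}$. Hence
\[
h\ge\E\big(X-\E X-\ip ez\big)^2\ge\E\big(-1-q_0^{-1/2}-\ip ez\big)_+^2>0 .
\]
Both lower bounds depend only on $q_0$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:finite} and \ref{thm:dynamic}}\label{app:general}

In both proofs, $a$ is uniform on $S$ and independent of the process, and drift inequalities are applied conditionally on $a$. For any $m$ and $\Sigma\succ0$, comparing volumes gives
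\begin{equation}\label{eq:volume}
\Prob_a\big(\|\Sigma^{-1/2}(a-m)\|\le R\big)\le(Re^\Lambda)^d\sqrt{\det\Sigma}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Let $\tau_1$ be the first $k$ with $\rho_k>R$. Let $\tau_2$ be the first $k$ with $\log\det\Sigma_k<-A$, and set $\bar\tau=\min(\tau,\tau_1,\tau_2,K)$. Define
\[
X_k=\rho_k^2+\vartheta(\log\det\Sigma_k+A+1).
\]
The log-determinant drops by at most $1$ per step, so $X_k\ge\rho_k^2$ for $k\le\bar\tau$. Summing the drift inequality over $k<\bar\tau$ gives
\[
\E X_{\bar\tau}+g\,\E\bar\tau\le\bar X .
\]
On $\{\tau\ge K\}$, at least one of three events occurs.
\begin{itemize}[leftmargin=*]
\item $\bar\tau=K$. By Markov's inequality, this has probability at most $\bar X/(gK)$.
\item $\rho_{\bar\tau}>R$. By Markov's inequality, this has probability at most $\bar X/R^2$.
\item $\tau_2<\infty$ and $\rho_{\tau_2}\le R$. The time $\tau_2$ and the state at that time are independent of $a$. By \eqref{eq:volume}, this has probability at most $(Re^\Lambda)^de^{-A/2}=\delta'$.\qedhere
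\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dynamic}]
Let $\tau_1$ be the first $k$ with $\rho_k>R_k$. Set $\pi_k=\prod_{i<k}(1+s_i)^{-1}$ and $Z_k=\pi_k\rho_k^2/R_k^2$. For $k<\min(\tau,\tau_1)$, we have $\E[Z_{k+1}\mid\F_k]\le Z_k+\bar b/R_k^2$. Stopping at $\min(\tau,\tau_1,K)$ gives
\[
\pi_K\,\Prob(\tau_1\le K\le\tau)\le\frac{D^2}{R_0^2}+\sum_{k<K}\frac{\bar b}{R_k^2}.
\]
Since $\pi_K\ge\exp(-\sum_{k<K}s_k)$, this yields the first term of the bound.

On the rest of $\{\tau\ge K\}$ we have $\rho_K\le R_K$. For $d\ge2$ and $x\ge0$, we have $\min(1,x)\le x^{2/d}$. By \eqref{eq:volume} and the second hypothesis,
\[
\Prob(\tau\ge K,\ \rho_K\le R_K)\le R_K^2e^{2\Lambda}\,\E\big[(\det\Sigma_K)^{1/d}\ind_{\tau\ge K}\big]\le R_K^2\exp\Big(2\Lambda-\sum_{k<K}\eta_k\Big).\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems \ref{thm:cem} and \ref{thm:cemdyn} and of Proposition \ref{prop:necessary}}\label{app:cem}

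Let $v_k=f(x_{(\mu+1)})$ be the smallest rejected value at iteration $k$. Set
\[
\Omega_k=\{z:\ f(m_k+\Sigma_k^{1/2}z)<v_k\},\qquad Q_k=\gamma(\Omega_k).
\]
The set $\Omega_k$ is convex. Let $\F_k$ be generated by $v_k$ and by all the samples of the earlier iterations.

Since $f$ has no plateau, the sampled values have a continuous distribution. Conditionally on $\F_k$, the $\mu$ selected vectors $z_i$, taken in random order, are therefore independent with law $\gamma$ conditioned on $\Omega_k$. Moreover, $Q_k$ is distributed as the $(\mu+1)$-th smallest of $N$ independent uniform variables. With $q_0=\min(q,1-q)/2$, Hoeffding's inequality gives
\begin{equation}\label{eq:bad}
\Prob\big(Q_k\notin[q_0,1-q_0]\big)\le2e^{-2q_0^2N}.
\end{equation}

Let $S$ be the target, of level $t$. Let $\tau$ be the first $k$ such that $v_k\le t$ or $Q_k\notin[q_0,1-q_0]$. If $v_k\le t$, then $f(m_{k+1})\le t$ by quasi-convexity. Hence
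\begin{equation}\label{eq:fail}
\Prob\Big(\min_{k\le K}f(m_k)>t\Big)\le\Prob(\tau\ge K)+\sum_{k<K}2e^{-2q_0^2N_k},
\end{equation}
where $N_k=N$ in the case of constant batches.

\begin{lemma}\label{lem:cem}
There are $c_0\in(0,1]$ and $c_1>0$, depending only on $q$, such that the following holds. Suppose that $N\ge\max(d,2/q)$, $\beta d\le1/2$, $R\ge3$ and $\beta R\sqrt{\log R}\le c_0$. On $\{k<\tau\}$ there is an $\F_k$-measurable $h_k\in[h_0,3\sqrt d/q_0]$ with $\E[\tr Y\mid\F_k]\le-h_k$. If moreover $a\in S$ and $\rho_k\le R$, then
\[
\E[\rho_{k+1}^2\mid\F_k]\le\Big(1+\frac{c_1\beta}N\Big)\rho_k^2+c_1h_k .
\]
\end{lemma}

\begin{proof}
All expectations are conditional on $\F_k$. We use the notation of Section~\ref{sec:moments} for $\Omega=\Omega_k$, with $Q=Q_k$, $H=I-\Gamma$ and $h_k=\tr H$. Proposition~\ref{prop:deficit} gives the range of $h_k$ and $0\preceq H\preceq I$. Note that $\mu\ge qN/2$.

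\emph{Moments of the update.} The vector $y$ and the matrix $Y+I$ are the empirical mean and covariance of $\mu$ independent vectors. Therefore
\[
\E y=\frac bQ,\qquad \E\|y\|^2\le\frac1{q_0}+\frac d\mu\le C,\qquad \E Y=-H-\frac\Gamma\mu .
\]
In particular, $\E\tr Y\le-h_k$.

Let $\zeta_1,\dots,\zeta_\mu$ be the selected vectors minus their expectation, and let $\bar\zeta$ be their average. Then $Y=\frac1\mu\sum_i\zeta_i\zeta_i^T-I-\bar\zeta\bar\zeta^T$. The selected vectors have density at most $1/q_0$ with respect to $\gamma$. For every unit vector $e$, this gives $\E\ip{\zeta_1}e^4\le C$ and, by independence, $\E\ip{\bar\zeta}e^4\le C/\mu^2$. It follows that $\E\|\zeta_1\|^4\le Cd^2$ and $\E\|\bar\zeta\|^4\le Cd^2/\mu^2$. By the Cauchy--Schwarz inequality,
\[
\E\|Yu\|^2\le2\|Hu\|^2+\frac2\mu\E\big[\|\zeta_1\|^2\ip{\zeta_1}u^2\big]+2\E\big[\|\bar\zeta\|^2\ip{\bar\zeta}u^2\big]\le2u^THu+\frac{Cd}N\rho_k^2 .
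\]
Insert these bounds in \eqref{eq:rho} with $\alpha=1$. Using $\beta d\le1/2$ and $\ip ub=J-T$, we get
\begin{equation}\label{eq:cemstep}
\E\rho_{k+1}^2\le\Big(1+\frac{C\beta}N\Big)\rho_k^2+\frac{2(T-J)}Q+5\beta\,u^THu+C .
\end{equation}

\emph{Use of convexity.} Since $f(a)\le t<v_k$, we have $u\in\Omega_k$. By \eqref{eq:H}, Theorem~\ref{thm:anchor} and the bound $|\ip ub|\le R$,
\[
u^THu\le\Big(2R\sqrt{\log R}+\frac R{q_0}\Big)\frac{J+T+1}Q .
\]
For $c_0$ small enough, this gives $5\beta\,u^THu\le(J+T+1)/Q$. The two middle terms of \eqref{eq:cemstep} then add up to at most
\[
\frac{3T-J+1}Q\le3h_k+\frac1{q_0},
\]
because $J\ge0$ and $T/Q\le h_k$. Since $h_k\ge h_0$, the additive constants can be absorbed in $c_1h_k$.
\end{proof}

We use the following elementary fact here and in Appendix~\ref{app:cma}. If $n\ge3$, $c\le e^{-2}$ and $0<\lambda\le c/(n\log^2n)$, then
\begin{equation}\label{eq:logs}
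n\lambda\log^2(1/\lambda)\le c\,\big(3+\log(1/c)\big)^2 .
\end{equation}
Indeed, $\lambda\log^2(1/\lambda)$ increases on $(0,e^{-2}]$, and $\log(n\log^2n/c)\le(3+\log(1/c))\log n$. The right side of \eqref{eq:logs} tends to $0$ with $c$.

\begin{proof}[Proof of Theorem \ref{thm:cem}]
Let $\ell=\log(1/\beta)$, $R=c_0/(\beta\sqrt\ell)$ and $K=\lceil\beta^{-2}\rceil$. For $c$ small we have $3\le R\le1/\beta$, and Lemma~\ref{lem:cem} applies. When $\rho_k\le R$, we have $\beta\rho_k^2/N\le\beta^2R^2\le1$. Set
\[
\vartheta=\frac1\beta\Big(c_1+\frac{c_1+1}{h_0}\Big).
\]
By Lemma~\ref{lem:cem} and \eqref{eq:det}, on $\{k<\tau,\ \rho_k\le R\}$ the conditional increment of $\rho_k^2+\vartheta\log\det\Sigma_k$ is at most
\[
c_1+c_1h_k-\vartheta\beta h_k\le-1 .
\]
Apply Theorem~\ref{thm:finite} with $g=1$, $e_k=0$ and $\delta'=\delta/4$. We have $A+1\le Cd\Lambda\ell$ and $D\beta\le1$, so
\[
\frac{\bar X}K\le\frac{\bar X}{R^2}\le C\big(D^2\beta^2\ell+d\Lambda\beta\ell^2\big)\le C\delta\,n\beta\ell^2 .
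\]
By \eqref{eq:logs}, this is at most $\delta/4$ for $c$ small. Thus $\Prob(\tau\ge K)\le3\delta/4$. The sum in \eqref{eq:fail} is at most $4\beta^{-2}e^{-2q_0^2/\beta}\le C\beta\le\delta/4$, which concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cemdyn}]
The summability condition gives $\beta_k\le\sqrt c/d$. For $c$ small, the radii
\[
R_k=\frac{c_0}{\beta_k\sqrt{\log(1/\beta_k)}}
\]
are nondecreasing and lie in $[3,1/\beta_k]$, and Lemma~\ref{lem:cem} applies at every iteration. It gives the first hypothesis of Theorem~\ref{thm:dynamic} with $s_k=c_1\beta_k^2$ and $\bar b=3c_1\sqrt d/q_0$. The inequality of arithmetic and geometric means gives $\det(I+\beta_kY)^{1/d}\le1+\beta_k\tr Y/d$. Hence the second hypothesis holds with $\eta_k=h_0\beta_k/d$.

We have $\sum_ks_k\le1$ for $c$ small. The first term in Theorem~\ref{thm:dynamic} is therefore at most
\[
C(D^2+\sqrt d)\sum_k\beta_k^2\log(1/\beta_k)\le\delta/2 .
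\]
The second term is at most $\beta_K^{-2}\exp(2\Lambda-\frac{h_0}d\sum_{k<K}\beta_k)$. The sum in \eqref{eq:fail} is at most $C\sum_k\beta_k^2\le\delta/2$. The claim follows once $c\le h_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:necessary}]
The pair $((m_k)_1,(\Sigma_k)_{11})$ evolves as CEM in dimension one, so we work there. Given $\F_k$, we always have $\E Y\le-(1-\Gamma)\le0$. By Proposition~\ref{prop:deficit} and \eqref{eq:bad}, for $N\ge C$ we have $1-\Gamma\ge h_0$ with probability at least $1/2$, whatever the current state. Hence $\E\Sigma_k\le(1-h_0\beta/2)^k$. Also $|y|\le\mu^{-1}\sum_{i\le N}|z_i|$, which has expectation at most $C$. Consequently
\[
\E\sum_k|m_{k+1}-m_k|\le C\sum_k(1-h_0\beta/2)^{k/2}\le C/\beta .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:cma}}\label{app:cma}

Write $f^*=f(x^*)$, $t=f^*+\varepsilon$ and $S=B(x^*,\varepsilon/(4M))$. This ball is a $(d+1,\Lambda)$-target. By convexity and \eqref{eq:growth}, we have $f(x)-f^*\le2M\|x-x^*\|$ on $B(x^*,1)$. Hence $f\le f^*+\varepsilon/2$ on $S$.

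We analyze the run of the algorithm on $\max(f,t)$. It produces the same samples as the run on $f$, up to and including the first batch that contains a point of $\{f\le t\}$. Let $\F_k$ be generated by the iterations before $k$. Let $\tau$ be the first $k$ such that one of these iterations has sampled a point of $\{f\le t\}$. It suffices to show that $\Prob(\tau\ge K)\le\delta$ for $K=\lceil\alpha/\beta^2\rceil$.

Fix $a\in S$. In Steps 1 to 4, expectations are conditional on $\F_k$.

\paragraph{Step 1: the mean update.}
Let $F(z)=f(m_k+\Sigma_k^{1/2}z)$, $P(v)=\gamma(F\le v)$ and $p_k=P(t)\in(0,1)$. The function $f$ is convex and unbounded above, and $t>f^*$. Hence $P$ is continuous and strictly increasing on $[t,\infty)$. For $s\in[p_k,1)$, let $v(s)=P^{-1}(s)$ and $\Omega_s=\{F\le v(s)\}$. These sets are convex and contain $u$.

Let $\psi(z)$ be $N$ times the expected weight given to a sample located at $z$. If $F(z)>t$, then $\psi(z)=\omega(P(F(z)))$. If $F(z)\le t$, random tie-breaking gives
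\[
\psi(z)=\bar\omega:=\frac1{p_k}\int_0^{p_k}\omega(s)\,ds\in[\omega(p_k),\omega(0)].
\]
Thus $\psi=\omega(1)+\int\ind_{\Omega_s}\,d\nu(s)$, where $\nu$ has density $-\omega'$ on $(p_k,1)$ and an atom of mass $\bar\omega-\omega(p_k)$ at $p_k$. The measure $\nu$ is nonnegative, with total mass at most $\omega(0)=Nw_1\le W$.

We have $\E y=\int\psi z\,d\gamma$ and $\E Y=\int\psi\,(zz^T-I)\,d\gamma$, and the constant $\omega(1)$ contributes to neither. Denote by a bar the $\nu$-integral of a quantity attached to $\Omega_s$. Then
\begin{equation}\label{eq:cmamean}
\E y=\bar b,\qquad \E Y=-\bar G,\qquad \ip u{\bar b}=\bar J-\bar T .
\end{equation}

\paragraph{Step 2: second moments.}
Let $Z$ be the $d\times N$ matrix with columns $z_i$. It satisfies the standard bound $\E\|Z\|_{\rm op}^4\le C(d+N)^2$. Whatever the ranking,
\[
\|y\|^2\le w_1\|Z\|_{\rm op}^2,\qquad \|(Y+I)u\|^2\le w_1^2\,\|Z\|_{\rm op}^2\sum_i\ip{z_i}u^2 .
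\]
Using $w_1\le W/N$, $W\ge1$ and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:cmavar}
\E\|y\|^2\le CW^2(1+d/N),\qquad \E\|Yu\|^2\le CW^2(1+d/N)\,\rho_k^2 .
\end{equation}

\paragraph{Step 3: a lower bound on $\bar J$.}
We claim that there is a universal $c_2\in(0,1]$ such that
\begin{equation}\label{eq:progress}
p_k\le\tfrac18\quad\Longrightarrow\quad\bar J\ge j:=\frac{c_2}{W\Lambda}.
\end{equation}
Assume $p_k\le1/8$, and let $\phi(s)=v(s)-f(a)>0$. For $s'>s$, the convexity of $F$ gives
\[
\Omega_{s'}\subset u+\frac{\phi(s')}{\phi(s)}(\Omega_s-u).
\]
Take Gaussian measures, use \eqref{eq:dilation}, and let $s'\downarrow s$. This gives $J(\Omega_s)\,(\log\phi)'(s)\ge1$ wherever the increasing function $\phi$ is differentiable, hence almost everywhere. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\frac1{64}\le\Big(\int_{1/8}^{1/4}J(\Omega_s)\,ds\Big)\log\frac{\phi(1/4)}{\phi(1/8)} .
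\end{equation}

It remains to bound the ratio of quantiles. Let $\Delta=v(1/8)-f^*\ge\varepsilon$, so that $\phi(1/8)\ge\Delta/2$. Let $x\sim\mathcal N(m_k,\Sigma_k)$ and $\varrho^r=M(\Delta+M)$. By \eqref{eq:growth},
\[
\Prob(\|x-x^*\|\le\varrho)\ge1/8 .
\]
We use Lata{\l}a's small-ball inequality \cite{latala} in the following form. There is a universal $C_0\ge1$ such that, for every log-concave probability measure $\pi$ and every symmetric convex set $U$ with $\pi(U)\le1/4$, we have $\pi(\lambda U)\le C_0\lambda\,\pi(U)$ for all $\lambda\in[0,1]$.

Apply it to the law of $x-x^*$ and to $U=B(0,4C_0\varrho)$. If $\pi(U)\le1/4$, we would get $\pi(B(0,\varrho))\le1/16$, a contradiction. Hence $\pi(U)>1/4$, and \eqref{eq:growth} gives
\[
\phi(1/4)\le M\big(1+(4C_0)^rM(\Delta+M)\big)\le3(4C_0)^rM^3\Delta/\varepsilon .
\]
The logarithm in \eqref{eq:cs} is therefore at most $C\Lambda$. Since $J\ge0$ for all the sets $\Omega_s$ and $-\omega'\ge1/W$ on $[1/8,1/4]$, the claim \eqref{eq:progress} follows.

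\paragraph{Step 4: the drift.}
Set
\[
\lambda=\frac\beta\alpha,\qquad \ell=\log\frac1\lambda,\qquad R=\frac{j}{8W\lambda\sqrt\ell},\qquad \theta=2\beta R\sqrt{\log R}.
\]
By \eqref{eq:logs}, for $c$ small we have $3\le R\le1/\lambda$ and $\beta d\le1/2$. It follows that $\theta\le\alpha j/(4W)\le\alpha$ and $\beta R\le\alpha$.

Suppose that $\rho_k\le R$. Integrating Theorem~\ref{thm:anchor} against $\nu$ gives $\beta\,u^T\bar Gu\le\theta(\bar J+\bar T+W)$. By Lemma~\ref{lem:step}, \eqref{eq:cmamean} and \eqref{eq:cmavar},
\begin{align*}
\E\rho_{k+1}^2-\rho_k^2&\le2\alpha(\bar T-\bar J)+\theta(\bar J+\bar T+W)+C\alpha^2W^2(1+d/N),\\
\E\log\det\Sigma_{k+1}-\log\det\Sigma_k&\le-\beta\bar T .
\end{align*}
Add $\vartheta:=(2\alpha+\theta)/\beta\le3/\lambda$ times the second line to the first. The terms in $\bar T$, whose sign is unknown, cancel exactly. We have $\theta W\le\alpha j/4$. For $c$ small, the assumption on $\alpha$ gives $C\alpha^2W^2(1+d/N)\le\alpha j/4$.

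Using $\bar J\ge0$ and \eqref{eq:progress}, the conditional increment of $\rho_k^2+\vartheta\log\det\Sigma_k$ is thus at most
\[
-\alpha\bar J+\frac{\alpha j}2\le-\frac{\alpha j}2+e_k,\qquad\text{where } e_k=\ind_{p_k>1/8}.
\]

\paragraph{Step 5: conclusion.}
On $\{k<\tau\}$, the conditional probability that $\tau=k+1$ is at least $p_k$. Hence $\E\sum_{k<\tau}e_k\le8$. Apply Theorem~\ref{thm:finite} with $g=\alpha j/2$, $\bar e=8$, $D=d+1$ and $\delta'=\delta/4$. We have $A+1\le Cd\Lambda\ell$ and $d\le1/\lambda$, so $\bar X\le Cd\Lambda\ell/\lambda$. By \eqref{eq:logs}, for $c$ small,
\[
\frac{\bar X}{R^2}\le C\,W^4\Lambda^3d\,\lambda\ell^2=C\delta\,n\lambda\ell^2\le\frac\delta4 .
\]
Finally, $gK\ge j/(2\lambda^2)\ge R^2$. Therefore $\Prob(\tau\ge K)\le3\delta/4$. \qed

\section{Auxiliary results}\label{app:aux}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Let $U=(I+\beta Y)^{-1}$. Since $\beta Y\succeq-\frac12I$, we have
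\[
0\prec U\preceq2I,\qquad U=I-\beta YU,\qquad U\preceq I-\beta Y+2\beta^2Y^2 .
\]
Expanding $\rho_{k+1}^2=(u-\alpha y)^TU(u-\alpha y)$ gives
\[
\rho_{k+1}^2\le\rho_k^2-\beta u^TYu+2\beta^2\|Yu\|^2-2\alpha\ip uy+4\alpha\beta\|Yu\|\|y\|+2\alpha^2\|y\|^2 .
\]
Young's inequality applied to the cross term yields \eqref{eq:rho}. For \eqref{eq:det}, note that
\[
-1\le-2\beta d\le d\log(1-\beta)\le\log\det(I+\beta Y)\le\beta\tr Y.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:weights}]
Let $Z=\sum_i\big(\log\frac{N+1}{2i}\big)_+$. Comparison with an integral gives $Z\le(N+1)/2$. There are at least $N/4$ indices $i\le(N+1)/3$, and each contributes at least $\log(3/2)$. Hence $Z\ge N/10$ and $Nw_1\le10\log N$.

For $i\le N/2$,
\[
Z\,(w_i-w_{i+1})=\min\Big\{\log\Big(1+\frac1i\Big),\ \log\frac{N+1}{2i}\Big\}\ge\log\Big(1+\frac1N\Big)\ge\frac1{N+1}.
\]
Differentiating the Bernstein polynomial $\omega$ gives
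\[
-\omega'(s)=N(N-1)\,\E[w_{1+X}-w_{2+X}],\qquad X\sim\mathrm{Bin}(N-2,s).
\]
For $s\le1/2$, we have $1+X\le N/2$ with probability at least $1/2$. Therefore
\[
-\omega'(s)\ge\frac{N(N-1)}{(N+1)^2}\ge\frac29\ge\frac1{10\log N}.\qedhere
\]
\end{proof}

\end{document}
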